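# Optimal Universal Entry-Wise Error Bounds for Matrix Completion in Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Király and Theran bound the error of a single entry in rank-one matrix completion from the mask and the noise variances alone, and propose to extend this to higher rank. We determine how far such bounds can go. For complex matrices of any rank $r$, the best one is the value of a quadratic program, computable in randomized polynomial time. On masks with a little redundancy it equals the rank-one bound. On other masks it can be much larger, but for a reconstructible entry of an $(m\times n)$ matrix and unit noise it never exceeds $2(\min(m,n)-r)+1$, although the true variance can be exponential. The bound also holds for real matrices, where it is asymptotically optimal on random masks.

## 1. Introduction

Matrix completion asks for the missing entries of a partially observed low-rank matrix. Often only one entry is of interest, and one would like to know its accuracy before collecting any data.

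For rank one and multiplicative noise, Király and Theran (2013) give a variance lower bound which (a) concerns a single entry and (b) is *a priori*, that is, independent of the true matrix. It is the effective resistance between a row and a column of the mask (see Barooah and Hespanha, 2009; Chen, Xi and Yu, 2024). They suggest that higher rank can be treated similarly once the polynomials relating the entries are known. Blythe, Theran and Király (2014) linearize such polynomials, and Chen, Fan, Ma and Yan (2019) obtain entry-wise Cramér–Rao bounds for random masks with additive noise. Both retain (a) and lose (b).

In this paper, we find the best bound with both properties, namely the infimum of the Cramér–Rao bound over all matrices of rank $r$. Our contributions are:

- an exact formula $B_r$ for this infimum over $\mathbb C$, and an algorithm which evaluates it without knowing any polynomial relation (Theorem 3.3, Algorithm 1);
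- a linear ceiling on $B_r$, valid for all masks and ranks, and of the right order for each fixed rank (Theorem 3.4, Section 4.1);
- a proof that $B_r=B_1$ whenever the mask is completable and remains so after deleting any one row or column (Theorem 3.5);
- masks on which every a priori bound is off by an exponential factor (Section 4.2).

Note that exact optimality refers to complex matrices. Over $\mathbb R$ the bound is always valid, but not always optimal (Section 4.3). There we prove asymptotic optimality on random masks, and a linear ceiling in rank two (Theorem 3.7). We do not prove a real ceiling in higher rank.

## 2. The Algebraic Combinatorics of Error Propagation

**2.1. Known facts.** Let $1\le r<\min(m,n)$. Let $G$ be the bipartite graph of observed positions, and let $x$ be the position of interest. We write $H$ for $G$ with $x$ added, as a parallel edge if $x$ is observed. The product $u\cdot v$ is bilinear, $\circ$ is the entry-wise product, and *generic* means outside a proper algebraic subset.

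Write $A=UV^\top$, so that $A_{ij}=u_i\cdot v_j$ with $u_i,v_j\in\mathbb C^r$.

**Definition 2.1.** A *motion* is a family of vectors $u_i',v_j'\in\mathbb C^r$. The Jacobian $J$ maps it to $(u_i'\cdot v_j+u_i\cdot v_j')_{(i,j)\in H}$. The *trivial* motion given by an $(r\times r)$ matrix $g$ is $u_i'=g^\top u_i$, $v_j'=-gv_j$; it lies in $\ker J$. A *stress* is a vector $\omega\in\mathbb C^H$ orthogonal to $\operatorname{im}J$. Read as a matrix with zeros outside $H$, and with parallel edges added up, it is characterized by $\omega V=0$ and $U^\top\omega=0$.

We use the following facts (Singer and Cucuringu, 2010; Király, Theran and Tomioka, 2015).

**Theorem 2.2.** *Let $(U,V)$ be generic.*

1. *Entries are algebraically independent if and only if their rows of $J$ are independent. In particular, $A_x$ is reconstructible up to finite choice if and only if some stress has $\omega_x\ne0$.*
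2. *All entries are reconstructible in this sense from those in $H$ if and only if $\ker J$ consists of trivial motions.*
3. *The relations on a minimal dependent set, or circuit, $C$ are generated by one irreducible polynomial $P_C$.*

From now on, "reconstructible" means up to finite choice. A graph with the property in (2) is called *$r$-rigid*; it is necessarily connected.

**2.2. The cycle space in rank $r$.** Call $(U,V)$, and also $A$, *regular* if $A$ has rank $r$, no $A_e$ with $e\in H$ vanishes, and $J$ has its generic rank. Stress spaces vary continuously wherever $J$ has that rank.

**Definition 2.3.** For regular $A$, set
$$T_A=\{w\in\mathbb C^H: w\circ A\in\operatorname{im}J\},\qquad Z_A=T_A^\perp=\{\omega\circ A:\omega\text{ a stress}\}.$$
Let $L_r$ be the span of all the $Z_A$, and let $S_r=L_r^\perp=\bigcap_A T_A$.

Thus $Z_A$ consists of the first-order relations between the logarithms of the entries. By continuity, generic $A$ suffice in the definition of $L_r$ and $S_r$.

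Each $f\in Z_A$ has zero row and column sums. So $L_r$ lies in the cycle space $Z(H)$ of all such vectors. For $r=1$ we have $Z_A=Z(H)$. In general, $L_r$ is the space of directions of the Newton polytopes of the $P_C$:

**Proposition 2.4.** *The space $L_r$ is spanned by the differences $\alpha-\beta$, where $\alpha,\beta$ are exponent vectors of the same $P_C$, with $C\subseteq H$.*

*Proof:* For generic $A$, the gradients of the $P_C$ span the stresses. Hence $w\in S_r$ if and only if each polynomial $\sum_e w_eA_e\,\partial_eP_C$ is divisible by $P_C$. By degree, the quotient must be constant. This says that $w\cdot\alpha$ is the same for all exponents $\alpha$ of $P_C$. ∎

For a circuit, each $Z_A$ is only a line, so one might expect the span to be far larger than the union. We show that the union is dense in it.

Let $X\subseteq(\mathbb C^*)^H$ be the Zariski closure of the points $\xi=(A_e)_{e\in H}$ with $A$ regular. Choose a nonempty Zariski open set $X^\circ$ of smooth points, all of which come from regular matrices. The tangent space at $\xi\in X^\circ$ is $\xi\circ T_A$, so we may write $Z_\xi$ for $Z_A$. Then
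$$N=\{(\xi,f):\xi\in X^\circ,\ f\in Z_\xi\}$$
is a vector bundle. It is smooth and irreducible of dimension $|H|$.

**Proposition 2.5.** *The projection $N\to L_r$ covers a nonempty Zariski open set $Y^\circ\subseteq L_r$ with the following property. If $(\xi,f)\in N$ and $f\in Y^\circ$, then $(\exp(w)\circ\xi,f)\in N$ for all small $w\in S_r$.*

This is the torus form of a known principle, that Gauss maps degenerate only through translation symmetry (see Weissauer, 2011, for abelian varieties, and Huh, 2013, for logarithmic Gauss maps). We include a proof for completeness. For $r=2$, the condition $f\in Z_A$ is a system of graphical scattering equations, as studied by Betti et al. (2025).

*Proof:* Let $Y$ be the closure of the image of $N$; it is an irreducible cone. By generic smoothness, $N\to Y$ is a surjective submersion over a nonempty Zariski open set $Y^\circ$ of smooth points. For $f\in Y^\circ$, let $W_f$ be the annihilator of the tangent space of $Y$ at $f$.

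The form $\sum f_e\,d\xi_e/\xi_e$ vanishes on $N$, and hence so does its derivative $\sum df_e\wedge d\xi_e/\xi_e$. Pair a tangent vector $(\xi\circ w,0)$ of the fiber over $f$ with an arbitrary tangent vector of $N$. This gives $w\in W_f$. The fiber is smooth of dimension $|H|-\dim Y=\dim W_f$. Therefore, near any of its points $\xi$, it consists of the points $\exp(w)\circ\xi$ with $w\in W_f$ small.

The fiber is algebraic. By the identity theorem, the Zariski closure of the group $\exp(W_f)$ thus has dimension $\dim W_f$. This closure is a subtorus with Lie algebra $W_f$, so $W_f$ is defined over $\mathbb Q$. The continuous map $f\mapsto W_f$ takes countably many values on the connected set $Y^\circ$, and is therefore a constant $W$.

A cone contains $f$ in its tangent space at $f$. Hence $Y\subseteq W^\perp$, with equality by dimension. By continuity, $Y$ contains $Z_A$ for every regular $A$. So $Y=L_r$ and $W=S_r$. ∎

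## 3. The Optimal A Priori Bound for a Single Entry

**3.1. The sampling model.** We use the multiplicative model of Király and Theran with Gaussian logarithmic noise.

**Assumption 3.1.** The true matrix $A$ is regular. With $a_e=\log A_e$ on a local branch, we observe $b_e=a_e+\varepsilon_e$ for $e\in G$. The $\varepsilon_e$ are independent centered Gaussians with $\mathbb E|\varepsilon_e|^2=\sigma_e>0$. They are real in the real model and circular in the complex model.

Write $\|f\|_\sigma^2=\sum_{e\in G}\sigma_e|f_e|^2$ and $\sigma_{\max}=\max_e\sigma_e$. With the convention $\min\emptyset=\infty$, set
$$\nu(A)=\min\{\|f\|_\sigma^2: f\in Z_A,\ f_x=-1\},\qquad B_r=\min\{\|f\|_\sigma^2: f\in L_r,\ f_x=-1\}.$$
In rank one, the admissible $f$ are the unit flows between the ends of $x$. So $B_1$ is the effective resistance, that is, the bound of Király and Theran. The next lemma identifies $\nu(A)$ as the Cramér–Rao bound.

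**Lemma 3.2.** *Every estimator of $a_x$ which is unbiased near $A$ has variance at least $\nu(A)$. If $f$ attains $\nu(A)$, then $a_x+\sum_{e\in G}f_e(b_e-a_e)$ has variance $\nu(A)$ and is unbiased to first order at $A$. Moreover, $\nu$ is upper semicontinuous.*

*Proof:* We have
$$\nu(A)=\sup_{0\neq w\in T_A}\frac{|w_x|^2}{\sum_{e\in G}|w_e|^2/\sigma_e}.$$
Indeed, both sides are the squared norm of the functional $w|_G\mapsto w_x$, or are infinite if it is not well defined. In the real model, the quotient is the Cramér–Rao bound along a curve with logarithmic velocity $w$. In the complex model, multiplying $w$ by a phase gives half of it for each of the real and imaginary parts. The second claim follows from $f\perp T_A$, and the third from the continuity of $Z_A$. ∎

An *a priori bound* is a number which depends only on $G,x,\sigma,r$ and is at most $\nu(A)$ for almost all $A$. By semicontinuity, the best one is the infimum of $\nu$ over all regular $A$.

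**3.2. The optimal bound and its size.**

**Theorem 3.3.** *Every regular $A$, real or complex, satisfies $B_1\le B_r\le\nu(A)$. Over the regular complex matrices of rank $r$,*
$$\inf_A\nu(A)=B_r.$$

*Proof:* The inequalities follow from $Z_A\subseteq L_r\subseteq Z(H)$. Suppose that $B_r$ is finite and attained at $f$. By Proposition 2.5, $f$ is a limit of vectors $f^{(k)}\in Z_{A^{(k)}}$. Then $\nu(A^{(k)})\le\|f^{(k)}\|_\sigma^2/|f^{(k)}_x|^2\to B_r$. ∎

In rank one, a single path shows that the bound is at most linear. In higher rank a path need not give an element of $L_r$, and Proposition 2.4 only supplies vectors as large as the degrees of the $P_C$. The right substitute for a path is a difference of two matchings, which we find in the stress matrix.

**Theorem 3.4.** *Let $x$ be missing and reconstructible in rank $r$. Then $H$ contains two matchings $\mu,\mu'$ on the same vertices, each with at most $\min(m,n)-r+1$ edges, such that $x\in\mu\setminus\mu'$ and their indicator vectors satisfy $\mu'-\mu\in L_r$. Consequently,*
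$$B_r\le\bigl(2(\min(m,n)-r)+1\bigr)\,\sigma_{\max}.$$

For an observed entry, $B_r\le\sigma_{\max}$ is immediate.

*Proof:* Each $(\xi,f)\in N$ gives a stress matrix $\omega=(f_e/\xi_e)$. Let $\rho$ be the largest rank of these matrices. Since $\omega V=0$ and $U^\top\omega=0$, we have $\rho\le\min(m,n)-r$. As $N$ is irreducible, we can fix a point at which the three nonempty open conditions $\operatorname{rank}\omega=\rho$, $\omega_x\neq0$ and $f\in Y^\circ$ all hold.

Let $x=(i,j)$. Since $u_i\ne0$, the equation $U^\top\omega=0$ expresses row $i$ of $\omega$ by the other rows. Likewise, column $j$ is a combination of the other columns. Deleting both preserves the rank. So $\omega$ has an invertible $(\rho\times\rho)$ submatrix $M$ which avoids them. Let $Q$ be the square of positions obtained by bordering $M$ with row $i$ and column $j$.

By Proposition 2.5, $\exp(-w)\circ\omega$ has rank at most $\rho$ for all small $w\in S_r$. Expanding its determinant on $Q$ gives
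$$\sum_\mu\operatorname{sgn}(\mu)\Bigl(\prod_{e\in\mu}\omega_e\Bigr)\exp(-w\cdot\mu)=0,$$
where $\mu$ runs over the perfect matchings of $Q$ contained in $H$. Two matchings define the same exponential on $S_r$ exactly when they are congruent modulo $L_r$. Distinct exponentials are linearly independent, so the coefficients in each congruence class sum to zero.

The coefficients of all matchings containing $x$ sum to $\pm\omega_x\det M\ne0$. Hence in some class the matchings containing $x$ have nonzero sum. This class contains some $\mu\ni x$, and it must also contain some $\mu'\not\ni x$. The vector $\mu'-\mu\in L_r$ equals $-1$ at $x$. It has at most $2\rho+1$ other nonzero coordinates, all equal to $\pm1$. ∎

**3.3. Masks on which the rank-one bound cannot be improved.**

**Theorem 3.5.** *Suppose that $H$ is $r$-rigid and remains so after deleting any one vertex. Then $L_r=Z(H)$. Hence $B_r=B_1$ for all noise variances.*

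*Proof:* Let $w\in S_r$. It suffices to write $w_{ij}$ as a function of $i$ plus a function of $j$, since such vectors annihilate $Z(H)$.

Rescaling individual vectors $u_i,v_j$ preserves regularity and the ranks of all Jacobians involved. So we may take $(U,V)$ generic subject to all first coordinates being $1$. For generic $g$, the pair $(Ug,V)$ is regular and has the same $\operatorname{im}J$. Thus $w\circ(UgV^\top)\in\operatorname{im}J$, and by linearity this holds for all $g$. Taking $g=\mathbf e_1\mathbf e_1^\top$ gives a motion with
$$w_{ij}=u_i'\cdot v_j+u_i\cdot v_j'\qquad\text{on }H.\tag{1}$$

We will use one observation twice:

$(*)$ If $\lambda_i\cdot v_j=z_j$ on all edges of an $r$-rigid graph, then all $\lambda_i$ equal one vector $c$, and $z_j=c\cdot v_j$.

Indeed, the motion $(\lambda_i),(-z_j\mathbf e_1)$ lies in the kernel, so it is given by a matrix $g$ with $gv_j=z_j\mathbf e_1$. The $v_j$ span $\mathbb C^r$, so $g=\mathbf e_1c^\top$ and $\lambda_i=g^\top u_i=c$.

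*Moving a row.* Fix $i$ and $k\ge2$. Replace $u_i$ by $\tilde u_i=u_i+t\mathbf e_k$ with $t\ne0$ small, and solve (1) again. The two solutions differ by a kernel element of $H-i$, so $\tilde v_j'=v_j'-gv_j$ for some $g$ and all $j$. Subtracting the equations in row $i$ gives
$$t\,v'_{jk}=(u_i'-\tilde u_i'+g^\top\tilde u_i)\cdot v_j\qquad\text{for all neighbors }j\text{ of }i.$$
This can be done for every $i$. By $(*)$, $v'_{jk}=c_k\cdot v_j$ for all $j$. Substituting in (1), we obtain vectors $\lambda_i$ and scalars $\beta_j$ with
$$w_{ij}=\beta_j+\lambda_i\cdot v_j\qquad\text{on }H.\tag{2}$$

*Moving a column.* Fix $j$ and $k\ge2$. Replace $v_j$ by $v_j+t\mathbf e_k$, and obtain (2) again. By $(*)$ on $H-j$, the new vectors are $\tilde\lambda_i=\lambda_i+c$. The equations in column $j$ now give
$$t\lambda_{ik}=\beta_j-\tilde\beta_j-c\cdot(v_j+t\mathbf e_k)\qquad\text{for all neighbors }i\text{ of }j.$$
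Since $H$ is connected, $\lambda_{ik}$ does not depend on $i$ for $k\ge2$. So (2) reads $w_{ij}=\lambda_{i1}+\beta_j'$. ∎

**Corollary 3.6.** *If $G$ is $(r+1)$-rigid, then $B_r=B_1$ for every entry. The same holds if $G$ is $(k_r+1)$-connected, for a constant $k_r=O(r^3)$.*

*Proof:* The first case is a form of the cone lemma of Kalai, Nevo and Novik (2016). For any position $e$, a generic pair of rank $r+1$ has a stress on $G+e$ which is nonzero at $e$. Dropping the last coordinate of all vectors shows that $G$ is $r$-rigid. After a change of basis, we may assume $u_i=\mathbf e_{r+1}$ with the other vectors generic. Then row $i$ of the stress can be dropped as well, so $G-i$ is $r$-rigid. Columns are treated symmetrically.

For the second case, Garamvölgyi et al. (2025, Theorem 1.3) give $k_r=O(r^3)$ such that every $k_r$-connected bipartite graph is $r$-rigid. ∎

**3.4. Real matrices.** Let $B_r^+$ be the infimum of $\nu$ over regular pairs with positive real coordinates. The best real a priori bound lies between $B_r$ and $B_r^+$.

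**Theorem 3.7.**

1. *If $x$ is reconstructible in rank two, then $B_2^+\le(2\min(m,n)-1)\,\sigma_{\max}$.*
2. *Fix $r$ and $x$, and let $m=n$ and $\sigma\equiv1$. Observe each position independently with probability $p$, where $np/\log n\to\infty$. Then $B_r^+=(1+o(1))B_1$ with probability tending to one.*

*Proof:* (1) We use a tropical degeneration in the manner of Draisma (2008). Take a circuit $C\ni x$. By Bernstein (2017, Theorem 4.4), every independent set in rank two has an acyclic orientation with no alternating closed trail. Orient $C-x$ in this way, and number all vertices by distinct positive integers $\pi$ increasing along the arcs.

Give $(i,j)$ color $1$ if $\pi(i)>\pi(j)$, and color $2$ otherwise. A monochromatic cycle would be alternating, so $C-x$ splits into two forests. With generic positive constants, put
$$u_i=(p_it^{\pi(i)},\,p_i'),\qquad v_j=(q_j,\,q_j't^{\pi(j)}).$$
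This pair is regular for large $t$.

Differentiate $\log A_{ij}$ with respect to the logarithms of the coordinates of $U,V$. As $t\to\infty$, the gradient tends to the vector with ones at $(i,c)$ and $(j,c)$, where $c$ is the color of $(i,j)$. These limits are independent on $C-x$, while the gradients on $C$ are always dependent. Hence the vector $f\in Z_A$ supported on $C$ with $f_x=-1$ exists for large $t$ and converges. Its limit is $\pm1$ on the forest path joining the ends of $x$, and zero elsewhere on $G$. That path has at most $2\min(m,n)-1$ edges.

(2) Let $\delta=(\log n/np)^{1/2}$. Split the rows into $I_1,\dots,I_r$ and the columns into $K_1,\dots,K_r$, with $x\in I_1\times K_1$ and all other classes of size $\lceil\delta n\rceil$. Since $\delta np/\log n\to\infty$, the matrix Chernoff inequality (Tropp, 2012) applies to $G$ and to each subgraph $G_{kl}$ on $I_k\times K_l$. With probability tending to one, their Laplacians are $1\pm o(1)$ times their expectations, as quadratic forms. Then all $G_{kl}$ are connected, and the resistance across $x$ is $(2+o(1))/np$ in both $G$ and $G_{11}$.

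Put $u_i=\mathbf e_k$ on $I_k$ and $v_j=\mathbf e_l$ on $K_l$. The equations for $\ker J$ split into the $r^2$ systems $u'_{il}+v'_{jk}=0$ on $G_{kl}$. So $\dim\ker J=r^2$, and $J$ has its generic rank. The optimal rank-one vector $f$ for $G_{11}$ is a stress of this pair, and $A=1$ on its support. Approach the pair by positive regular pairs. By continuity of the stresses, $B_r^+\le\|f\|^2_\sigma=(1+o(1))B_1$. The reverse inequality is Theorem 3.3. ∎

**3.5. The algorithm.** The space $L_r$ can be found by sampling, so the polynomials $P_C$ are never needed.

**Algorithm 1.** Computes the optimal a priori bound.
*Input:* mask $G$, position $x$, rank $r$, rational variances $\sigma$. *Output:* $B_r$.

1. With $h=|H|$, draw $h$ pairs $(U,V)$ with independent uniform coordinates in $\{1,\dots,300h^2\}$.
2. For each pair, compute the space $\{\omega\circ A:\omega\text{ a stress}\}$.
3. Let the columns of $F$ be a basis of the sum of these spaces, and let $c^\top$ be row $x$ of $F$.
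4. Compute $\Sigma=F^\top\operatorname{diag}(\sigma)F$, with weight $0$ on the added edge $x$.
5. Return $(c^\top\Sigma^{-1}c)^{-1}$, or $\infty$ if $c=0$.

The algorithm runs in polynomial time. The appendix shows that it is correct with probability at least $0.99$.

## 4. Examples

In Sections 4.1 and 4.2, we take $r\ge2$ and $\sigma\equiv1$. We write $Q_s$ for the block $\{s,\dots,s+r\}^2$, which is a circuit.

**4.1. An improvement by a linear factor.** Let $k=r^2-1$, $\ell>r$ and $m=n=\ell+kr$, with indices modulo $n$. Let $G$ consist of the *band* $Q_0\cup Q_1\cup\dots\cup Q_{\ell-r}$ and the *chain* $Q_\ell\cup Q_{\ell+r}\cup\dots\cup Q_{n-r}$.

The entry $x=(0,\ell)$ is reconstructible from the band by successive minors. Consecutive blocks overlap, so every observed entry lies on a circuit through $x$. We claim that
$$B_1<2r^2,\qquad B_r\ge\frac{\ell}{2r^3}.$$

The chain contains a path of $2k-1$ edges from row $0$ to column $\ell$, which gives the first bound.

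For the second, let $(U,V)$ be generic and put $h_s=\ell+sr$ for $0\le s\le k$. The $r^2$ spaces $D_s=\{d: d^\top u_{h_s}=0,\ dv_{h_s}=0\}$ span all $(r\times r)$ matrices. Indeed, this is an open condition on nonzero vectors, and we can choose the vectors so that each $D_s$ contains a different matrix unit. Write $\ell I=\sum_s d_s$ with $d_s\in D_s$. Set $g_0=-\ell I$ and $g_{s+1}=g_s+d_s$, so that $g_{k+1}=0$.

On the band, take the motion $u_i'=-iu_i$, $v_j'=jv_j$ for $0\le i,j\le\ell$. On the $s$-th block of the chain, take the trivial motion given by $g_s$. These agree at all shared indices $h_s$.

Hence $S_r$ contains the vector $w$ which is $j-i$ on the band, $0$ on the chain and $\ell$ at $x$. We have $\sum_{e\in G}w_e^2\le2\ell r^3$. Every $f\in L_r$ with $f_x=-1$ satisfies $\sum_{e\in G}f_ew_e=\ell$, so Cauchy–Schwarz gives the claim. Thus the order of Theorem 3.4 is attained for each fixed $r$.

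**4.2. An exponential gap to the true variance.** Let $m=n=kr+1$, with indices $0,\dots,kr$. Let $G$ be $Q_0\cup Q_r\cup\dots\cup Q_{(k-1)r}$ without the positions $(sr,sr)$, $1\le s\le k$. The entry $x=(kr,kr)$ is uniquely reconstructible, block by block. We claim that
$$\nu<14\qquad\text{and}\qquad \nu>16^k$$
each hold on a nonempty open set of real rank-$r$ matrices with all entries close to $1$.

Let $\theta>0$ and $\alpha=(\theta,-\frac{1+\theta}{r-1},\dots,-\frac{1+\theta}{r-1},1)\in\mathbb R^{r+1}$. Choose points $y_i\in\mathbb R^{r-1}$ successively, so that $\alpha$ spans the affine dependencies in each block. Put $u_i=v_i=(1,ty_i)$ with $t>0$ small.

Consider a stress on the union of the full blocks. Its last $r$ rows and last $r$ columns meet only the last block, so each is a multiple of $\alpha$. Subtracting a multiple of $\alpha\alpha^\top$ clears them. By induction, the stress is a sum of terms $c_s\alpha\alpha^\top$, one on each block. It is supported on $H$ exactly when $c_s=-\theta^2c_{s+1}$ for $s<k$.

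So the stress space is a line. The same elimination gives a line for generic pairs, hence our pair is regular and $\nu$ is continuous there. Normalize $c_k=-1$. As $t\to0$, all entries tend to $1$ and $\nu\to\sum_{e\in G}\omega_e^2$.

For $\theta=2$, this sum exceeds $\omega_{00}^2=16^k$. For $\theta=\frac12$, it is at most $\frac{16}{15}\|\alpha\|^4\le\frac{16}{15}(\frac72)^2<14$.

**4.3. A real obstruction.** Let $r=2$. Let $H$ have five rows and, for each triple of rows, two columns adjacent to exactly that triple. Let $x$ lie in row $1$ and in a column of type $145$.

Each $K_{3,2}$ is $2$-rigid. Rigidity is preserved by gluing along two rows, and by adding a column with at least two neighbors. So Theorem 3.5 applies, and $B_2=B_1$. We show that the real infimum is larger for suitable $\sigma$. The obstruction is the classical discriminant of the five-point scattering equations.

For $f\in Z(H)$ and rows $a\ne b$, let $s_{ab}=-\sum f_{cj}$. Here $j$ runs over the columns adjacent to $a$ and $b$, and $c$ is the third neighbor of $j$. Put
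$$(p_1,p_2,p_3)=(s_{12}s_{34},\,s_{13}s_{24},\,s_{14}s_{23}),\qquad\Delta(f)=(p_3-p_1-p_2)^2-4p_1p_2.$$

Let $A$ be real and generic, let $f=\omega\circ A$ be real, and write $[ab]=\det(u_a,u_b)$. On a column $j$ of type $abc$, the stress is a multiple of $([bc],[ca],[ab])$. Therefore
$$\frac{f_{cj}u_b}{[ab]}+\frac{f_{bj}u_c}{[ac]}=\omega_{aj}\begin{pmatrix}0&1\\-1&0\end{pmatrix}v_j.$$
Summing over row $a$ shows that the skew-symmetric $(5\times5)$ matrix $t_{ab}=s_{ab}/[ab]$ annihilates $U$. Its rank is even, hence at most two. By the Plücker relation, both
$$\alpha=(t_{12}t_{34},-t_{13}t_{24},t_{14}t_{23})\quad\text{and}\quad\beta=([12][34],-[13][24],[14][23])$$
have sum zero. Since $p=\alpha\circ\beta$, we get $\Delta(f)=(\alpha_1\beta_2-\alpha_2\beta_1)^2\ge0$.

Now take the three paths
$$1,(123),2,(245),4;\qquad 1,(134),3,(345),4;\qquad 1,(124),4,$$
and continue each by the edge from row $4$ to the column of $x$. Give variance $2$ to the two edges displayed in the third path, $1$ to the other path edges, and $\tau$ to all remaining edges.

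As $\tau\to\infty$, the minimizer for $B_1$ tends to the average of the three paths. There $p_1=p_2=p_3=-\frac19$, so $\Delta<0$. For large $\tau$, the unique minimizer thus lies outside the closed set $\{\Delta\ge0\}$, and the real infimum exceeds $B_2$.

## 5. Conclusion

We have determined the best a priori entry-wise variance bound for complex matrix completion in every rank. It has the same form as the bound of Király and Theran, with the cycle space replaced by $L_r$, and the two coincide on redundant masks. The bound is always at most linear, while the true variance can be exponential. Beyond rank one, a reliable error estimate for arbitrary masks must therefore use the observed values or further assumptions on the matrix. Whether the best real a priori bound is also at most linear for $r\ge3$ remains open.

## References

- P. Barooah, J. Hespanha (2009). Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.
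- D. I. Bernstein (2017). Completion of tree metrics and rank 2 matrices. arXiv:1612.06797.
- B. Betti, V. Borovik, B. Finkel, B. Sturmfels, B. Zacovic (2025). Graphical scattering equations. arXiv:2511.07316.
- D. Blythe, L. Theran, F. Király (2014). Algebraic-combinatorial methods for low-rank matrix completion with application to athletic performance prediction. arXiv:1406.2864.
- Y. Chen, J. Fan, C. Ma, Y. Yan (2019). Inference and uncertainty quantification for noisy matrix completion. arXiv:1906.04159.
- Y. Chen, X. Xi, C. L. Yu (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
- J. Draisma (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212.
- D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi (2025). Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
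- J. Huh (2013). The maximum likelihood degree of a very affine variety. arXiv:1207.0553.
- G. Kalai, E. Nevo, I. Novik (2016). Bipartite rigidity. *Trans. Amer. Math. Soc.* 368.
- F. Király, L. Theran (2013). Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.
- F. Király, L. Theran, R. Tomioka (2015). The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.* 16.
- A. Singer, M. Cucuringu (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- R. Weissauer (2011). On subvarieties of abelian varieties with degenerate Gauss mapping. Preprint.

## A. Correctness of Algorithm 1

Let $d\le h$ be the generic rank of $J$, and let $K=300h^2$. By the Schwartz–Zippel lemma, a sample has rank $d$ except with probability at most $h/K$. In that case its stresses are limits of stresses of regular pairs, so the space computed in step 2 lies in $L_r$.

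Suppose that the sum $L'$ obtained so far is a proper subspace of $L_r$. Choose $w\perp L'$ with $w\notin S_r$. Then some $(d+1)$-minor of the matrix $[\,J\mid w\circ A\,]$ is a nonzero polynomial in $(U,V)$, of degree at most $h+1$. Except with probability at most $(h+1)/K$, it is nonzero at the next sample. That sample then has a stress with $w\cdot(\omega\circ A)\ne0$, so the sum grows.

As $\dim L_r\le h$, step 3 yields a basis of $L_r$ except with probability at most $h(2h+1)/K\le0.01$.

No nonzero vector of $Z(H)$ is supported on $x$ alone, so $\Sigma$ is positive definite. Finally, the minimum of $\alpha^\top\Sigma\alpha$ subject to $c^\top\alpha=-1$ is $(c^\top\Sigma^{-1}c)^{-1}$, which justifies step 5. ∎
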